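\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf The Exact Step-size Threshold of Noisy Distributed\\ Gradient Descent on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

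\begin{document}
\maketitle

\begin{abstract}
We determine, for every network, which fixed step-sizes allow noisy distributed gradient descent to find local minimizers of a non-convex objective shared by all agents. For strict saddle objectives with $L$-Lipschitz gradient, a step-size $\alpha<1/L$ works if and only if $\alpha L\le 1-\lambda_2$, where $\lambda_2$ is the second eigenvalue of the mixing matrix. Up to this threshold, the agents reach a neighborhood of a common local minimizer in time polylogarithmic in $1/\sigma$, where $\sigma$ is the noise level. Beyond it, there is one smooth objective on which every sufficiently small noise level drives agents that start in agreement into a disagreement lasting $\exp(c/\sigma^2)$ iterations. On vertex-transitive networks, this objective has no spurious local minimizers and no agent comes near a minimizer. On these networks the worst-case residual gradient jumps at the threshold from zero to the largest value that descent permits. Thus the spectral gap restriction on the step-size, which can be removed for convex problems, cannot be relaxed for non-convex problems on any network, even with identical data.
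\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \sum_{i=1}^m f_i(x),
\end{equation}
in which the smooth, non-convex function $f_i$ belongs to agent $i$ of a connected network. In distributed gradient descent (\textbf{DGD}) \cite{nedic}, each agent averages the iterates of its neighbors with weights $W_{ij}$ and subtracts a multiple of its own gradient. Qin, Cantoni and Pu \cite{qin} study the noisy version (\textbf{NDGD})
\begin{equation}\label{eq:ndgd}
x_i^{k+1}=\sum_{j=1}^m W_{ij}x_j^k-\alpha\big(\nabla f_i(x_i^k)+\xi_i^k\big),
\end{equation}
with a fixed step-size $\alpha$ and independent perturbations $\xi_i^k$. Their goal is to bring every agent close to a true local minimizer, even when the network starts at a saddle point. Their step-size must lie below a threshold that is not made explicit. We ask how large the step-size can really be.

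The usual analysis views \textbf{DGD} as gradient descent on a penalized function \cite{yuan,zeng}. With random initialization, \textbf{DGD} avoids strict saddle points almost surely \cite{daneshmand}. Gradient descent may nevertheless need exponential time to pass them \cite{du}, and noise removes this delay \cite{ge,jin}. Distributed methods with noise are treated in \cite{swenson} for diminishing step-sizes and in \cite{vlaski,qin,qin2} for small fixed ones. The consensus estimate in \cite{qin2} needs $\alpha L<1-\lambda_2$, where $L$ is the Lipschitz constant of the gradients and $1-\lambda_2$ is the spectral gap of $W$. Restrictions of this kind are standard for decentralized stochastic gradient methods \cite{lian,koloskova}. They are severe: on a ring they force $\alpha=\cO(1/(Lm^2))$.

There are good reasons to suspect that the restriction is an artifact when the agents have the same objective. Vogels, Hendrikx and Jaggi \cite{vogels} observe that the spectral gap predicts performance poorly, in deep learning as well as in convex problems. For convex problems they prove convergence with step-sizes that do not depend on it. The dependence on the topology is refined further in \cite{takezawa}. In the other direction, communication lower bounds such as \cite{lu} use special graphs and give different functions to distant agents. Linearization also suggests that small noise is harmless. Along a direction of curvature $-\kappa$ at a saddle point, the network average grows by the factor $1+\alpha\kappa$ per step, whereas disagreement grows by at most $\lambda_2+\alpha\kappa$. So when the average leaves the saddle point, the disagreement is still bounded by a positive power of the noise level, whatever the step-size.

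The main contribution of this paper is that the restriction is nevertheless exact, including its constant, for every mixing matrix in the class considered in \cite{qin}. With identical objectives and a common initial point, \textbf{NDGD} finds local minimizers of all strict saddle functions in the small-noise limit if and only if $\alpha L\le1-\lambda_2$. The substance is the necessity. Above the threshold we construct a single function, independent of the noise level, on which the perturbations carry the agents from a saddle point into a stable state of disagreement. The main tool is the observation that \textbf{DGD} on one fixed objective can be made to execute a finite message-passing computation. We use this to cancel the faster growth of the average.

Several ingredients have precedents. The sufficient condition is analogous to the large-diffusion criterion for reaction--diffusion systems \cite{conway} and to synchronization criteria for chaotic systems \cite{pecora}. Stable disagreement is known through pinning on lattices \cite{keener} and through topological obstructions \cite{markdahl}. The difficulty here is to reach such a state from consensus, with vanishing noise, on an arbitrary graph. The computation that we simulate uses polynomial graph filters \cite{sandryhaila} and decentralized orthogonal iteration \cite{kempe}. Steering an algorithm through a designed sequence of saddle points is in the spirit of \cite{du}, and our proof of sufficiency uses the coupling argument of \cite{jin}.

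\subsection{Notation}
A network state is a matrix $X\in\R^{m\times n}$ with rows $x_i$, and $\nabla g(X)$ is the matrix with rows $\nabla g(x_i)$. States carry the Frobenius norm and inner product. Hessians and other linear operators carry the spectral norm. The all-ones vector is $\one$, and smooth means $C^\infty$.

\section{Problem Setup and Supporting Results}

We first state the assumptions and a robustness property of \textbf{DGD}. We then describe the stationary points of its penalized function.

\subsection{Problem Setup}

\begin{assumption}[Network]\label{ass:network}
The matrix $W\in\R^{m\times m}$, $m\ge2$, is symmetric, doubly stochastic and positive definite, and its graph is connected. Hence its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>0$.
\end{assumption}

\begin{definition}
The class $\cF_L$ consists of the coercive functions $f:\R^n\to\R$, in any dimension $n$, that have an $L$-Lipschitz gradient and a Lipschitz Hessian and satisfy $\lambda_{\min}(\nabla^2f(x))\ne0$ at every stationary point $x$. The set of local minimizers of $f$ is $\cX_f^*$. The other stationary points are called strict saddle points.
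\end{definition}

These are the regularity assumptions of \cite{qin}. We work in the most favorable case of \eqref{eq:problem}, where disagreement can only originate in the noise.

\begin{assumption}[Objective and step-size]\label{ass:objective}
All agents have the same objective $f_i=f\in\cF_L$, and $0<\alpha<1/L$.
\end{assumption}

\subsection{Distributed Gradient Descent}

For a function $g$, one step of \textbf{DGD} is the map
\[
\cT_g(X)=WX-\alpha\nabla g(X).
\]
We have $\cT_f(X)=X-\alpha\nabla Q_\alpha(X)$, where
\[
Q_\alpha(X)=\sum_{i=1}^m f(x_i)+\frac1{2\alpha}\langle X,(I-W)X\rangle .
\]
A fixed point $X^*$ of $\cT_g$ is called \emph{attracting} if $\cT_g$ is a contraction on a ball around it. This holds whenever $0\prec\nabla^2g(x_i^*)\preceq LI$ for all $i$, because the Jacobian is then symmetric with spectrum in $(-1,1)$.

\begin{lemma}\label{lem:capture}
Let $g$ have a Lipschitz gradient. Suppose that the orbits of $\cT_g$ from a compact set $\mathcal C$ converge to an attracting fixed point $X^*$. Then they converge uniformly. Moreover, for each $\epsilon>0$ there is $\delta>0$ such that, for every $K$ and every $Y\in\mathcal C$, the conditions
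\[
\|X^0-Y\|\le\delta,\qquad \|X^{k+1}-\cT_g(X^k)\|\le\delta\quad(k<K)
\]
imply $\|X^k-\cT_g^k(Y)\|\le\epsilon$ for all $k\le K$.
\end{lemma}

\begin{proof}
Take a closed ball around $X^*$, of radius $\varrho\le\epsilon/2$, on which $\cT_g$ contracts by a factor $p<1$. By compactness, all orbits from $\mathcal C$ are within $\varrho/2$ of $X^*$ from some time $k_0$ on. This gives uniform convergence. If $\delta$ is small, Lipschitz continuity bounds the error by $\varrho/2$ up to time $k_0$. If also $\delta\le(1-p)\varrho$, both sequences remain in the ball afterwards.
\end{proof}

\subsection{Relationships between Stationary Points of $f$ and $Q_\alpha$}

Assumptions \ref{ass:network} and \ref{ass:objective} are in force in this subsection.

\begin{lemma}\label{lem:landscape}
Suppose that $\alpha L\le1-\lambda_2$. If $\nabla Q_\alpha(X)=0$ and $\nabla^2Q_\alpha(X)\succeq0$, then all rows of $X$ equal one point of $\cX_f^*$.
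\end{lemma}

\begin{proof}
The function $\phi=f+\frac L2\|\cdot\|^2$ is convex with a Lipschitz gradient. Let $\bar x$ be the average row of $X$, and let $U$ have rows $x_i-\bar x$. Pairing $\nabla Q_\alpha(X)=0$ with $U$ gives
\[
\sum_i\langle x_i-\bar x,\nabla\phi(x_i)-\nabla\phi(\bar x)\rangle=L\|U\|^2-\alpha^{-1}\langle U,(I-W)U\rangle\le0 .
\]
By co-coercivity, $\nabla\phi(x_i)=\nabla\phi(\bar x)$ for all $i$. The set on which the gradient of a convex function takes a given value is convex. Hence $\nabla^2\phi(x_i)(x_j-x_i)=0$ for all $i,j$, and so $\nabla^2f(x_i)d=-Ld$ for every $i$ and every difference $d$ of two rows.

The second derivative of $Q_\alpha$ in the direction whose rows all equal $d$ is therefore $-mL\|d\|^2$, which forces $d=0$. The common row $x$ then satisfies $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. Since $f\in\cF_L$, it belongs to $\cX_f^*$.
\end{proof}

The next lemma bounds the residual at any fixed point that descent from the origin can reach.

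\begin{lemma}\label{lem:residual}
Let $\Delta=f(0)-\min f$. If $\nabla Q_\alpha(X)=0$ and $Q_\alpha(X)\le Q_\alpha(0)$, then $\frac1m\sum_i\|\nabla f(x_i)\|^2\le L\Delta$.
\end{lemma}

\begin{proof}
Put $\Lambda=(I-W)/\alpha$ and $Y=\nabla f(X)=-\Lambda X$. Since $\langle Z,\Lambda Z\rangle=\frac1{2\alpha}\sum_{i,j}W_{ij}\|z_i-z_j\|^2$, we have $\langle Y,\Lambda Y\rangle\le L^2\langle X,\Lambda X\rangle$. By the Cauchy--Schwarz inequality, $\|Y\|^2=-\langle Y,\Lambda X\rangle\le L\langle X,\Lambda X\rangle$. Also $\|\nabla f(x_i)\|^2\le2L(f(x_i)-\min f)$. Together these give $\|Y\|^2/L\le Q_\alpha(X)-m\min f\le m\Delta$.
\end{proof}

\section{Method and Main Results}

We consider \eqref{eq:ndgd} with independent perturbations $\xi_i^k\sim\mathcal N(0,\sigma^2I_n)$, as in \cite{qin2}. In matrix form,
\[
X^{k+1}=\cT_f(X^k)-\alpha\sigma N^k,
\]
where the entries of the matrices $N^k$ are independent standard Gaussians.

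\begin{definition}
The step-size $\alpha$ is \emph{reliable} for $W$ if the following holds for every $f\in\cF_L$, every common initial point and every $\delta>0$. With probability tending to one as $\sigma\downarrow0$, there is an iteration, of index at most polynomial in $1/\sigma$, at which every agent is within $\delta$ of $\cX_f^*$.
\end{definition}

This is a weak requirement. It does not ask for consensus, and the noise level may be chosen after the objective is known.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:network} and \ref{ass:objective}, the step-size $\alpha$ is reliable for $W$ if and only if
\[
\alpha L\le1-\lambda_2 .
\]
More precisely:
\begin{enumerate}
\item[(i)] Suppose that $\alpha L\le1-\lambda_2$. For every $f\in\cF_L$, every $X^0$ and every $\delta>0$, there are $C,c>0$ such that, with probability tending to one as $\sigma\downarrow0$, some $x^*\in\cX_f^*$ satisfies
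\[
\max_i\|x_i^k-x^*\|\le\delta\qquad\text{for }C\log^4(1/\sigma)\le k\le e^{c/\sigma^2}.
\]
For a single agent ($m=1$), the same holds for every $\alpha<1/L$.

\item[(ii)] Suppose that $\alpha L>1-\lambda_2$. Choose any eigenvalue $\lambda$ of $W$ with $0<1-\lambda<\alpha L$, let $P$ be the orthogonal projector onto its eigenspace, and put
\[
\mu=\frac{1-\lambda}{\alpha},\qquad \pi_i=\frac{P_{ii}}{\max_jP_{jj}} .
\]
For every $\Delta>0$ and $\zeta\in(0,1)$, there are a smooth $f\in\cF_L$ with $f(0)-\min f=\Delta$ and constants $\sigma_0,\delta_0,C,c>0$ with the following property. For every $\sigma\in(0,\sigma_0]$, with probability at least $1-\zeta$, the iterates started at $X^0=0$ satisfy, for all agents $i$ with $\pi_i>0$,
\begin{align}
\operatorname{dist}(x_i^k,\cX_f^*)&\ge\delta_0&&\text{for }0\le k\le e^{c/\sigma^2},\label{eq:far}\\
\|\nabla f(x_i^k)\|^2&\ge(1-\zeta)\,\pi_i\,\mu\,\Delta&&\text{for }C\log(1/\sigma)\le k\le e^{c/\sigma^2}.\label{eq:grad}
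\end{align}
If all $\pi_i$ are positive, then every local minimizer of $f$ is global.
\end{enumerate}
\end{theorem}

Some agent always has $\pi_i=1$, so (i) and (ii) imply the stated equivalence.

\begin{remark}
If the symmetries of $W$ act transitively on the agents, as for rings, tori and hypercubes with uniform edge weights, then $\pi_i=1$ for all $i$. Just above the threshold, $\mu$ is arbitrarily close to $L$. So \eqref{eq:grad} matches the bound $L\Delta$ of Lemma \ref{lem:residual}, including its constant.
\end{remark}

\begin{remark}
The failure requires both communication and independence of the noise. On the function in (ii), with the same step-size and starting point, agents that do not communicate succeed by the case $m=1$ of (i). Agents that communicate and use the same perturbation also succeed, because their iterates coincide with those of a single agent.
\end{remark}

A single agent finds a point with gradient norm at most $\epsilon$ in $\cO(L\Delta/\epsilon^2)$ iterations. On every network, reliability costs a further factor of order $1/(1-\lambda_2)$.

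\begin{corollary}
Let $\alpha<1/L$ be reliable for $W$, and let $0<\epsilon\le\sqrt{L\Delta/8}$. There is $f\in\cF_L$ with $f(0)-\min f\le\Delta$ such that, from $X^0=0$ and with probability tending to one as $\sigma\downarrow0$, no agent has $\|\nabla f(x_i^k)\|\le\epsilon$ for any $k\le L\Delta/(8(1-\lambda_2)\epsilon^2)$.
\end{corollary}

\begin{proof}
On $\R$, let $f'=-2\epsilon$ up to $x=\Delta/(4\epsilon)$. Then let $f''$ rise smoothly to $L$, quickly enough that $f$ falls by at most a further $4\epsilon^2/L\le\Delta/2$. The noiseless iterates have gradient norm $2\epsilon$ for $k\le\Delta/(8\alpha\epsilon^2)$, and $\alpha\le(1-\lambda_2)/L$ by Theorem \ref{thm:main}. On this finite horizon, the noisy iterates converge to the noiseless ones as $\sigma\downarrow0$.
\end{proof}

Part (ii) does not contradict \cite{qin,qin2}, where the admissible step-size depends on the objective. Part (i) does not follow from the main theorem of \cite{qin}. The covering hypothesis there admits a saddle point only if some local Hessian has an eigenvalue below $-1/\alpha$, which is impossible when $\alpha L<1$.

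\section{Proof of Theorem \ref{thm:main}}

We first prove (i), then develop three building blocks, and finally assemble them to prove (ii). Both parts use a consequence of the Gaussian tail bound: for each $\delta>0$ there is $c>0$ such that
\begin{equation}\label{eq:tail}
\mathbb P\big[\alpha\sigma\|N^k\|\le\delta\text{ for all }k\le e^{c/\sigma^2}\big]\to1\qquad(\sigma\downarrow0).
\end{equation}

\subsection{Behavior of \textbf{NDGD} up to the Threshold}

Write $Q=Q_\alpha$, and let $\rho>0$ be a Lipschitz constant of its Hessian. Since $\nabla^2Q\preceq\alpha^{-1}(1+\alpha L)I$, the increment $D^k=X^{k+1}-X^k$ satisfies
\begin{equation}\label{eq:descent}
Q(X^{k+1})-Q(X^k)\le-\frac{1-\alpha L}{2\alpha}\|D^k\|^2-\sigma\langle N^k,D^k\rangle\le-c_1\|D^k\|^2+C_1\sigma^2\|N^k\|^2
\end{equation}
for constants $c_1,C_1>0$.

The set $\mathcal B=\{Q\le Q(X^0)+1\}$ is compact. By Lemma \ref{lem:landscape}, its stationary points with positive semidefinite Hessian are attracting consensus points in $\cX_f^*$. For $m=1$ this follows directly from $f\in\cF_L$. These points are isolated and form a compact set, so there are finitely many. Let $\mathcal U$ be a union of open balls around them, of radius at most $\delta$, on which $\cT_f$ contracts. By compactness, there is $\gamma>0$ such that each $X\in\mathcal B\setminus\mathcal U$ has $\|\nabla Q(X)\|\ge\gamma$ or $\lambda_{\min}(\nabla^2Q(X))\le-\gamma$.

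Let $K$ be the least integer with $(1+\alpha\gamma)^{K-1}\ge\sigma^{-2}$, and put $\varrho=1/(3\alpha\rho K)$. We claim that, from any $X\in\mathcal B\setminus\mathcal U$, the next $K$ iterates all stay within $\varrho$ of $X$ with probability $\cO(\sigma)$, uniformly in $X$. If $\|\nabla Q(X)\|\ge\gamma$ and $\sigma$ is small, the first step already leaves this ball unless its perturbation has norm at least $\gamma/2$.

In the other case, $A=I-\alpha\nabla^2Q(X)$ has all eigenvalues above $-1$, and its top eigenvalue is $\|A\|\ge1+\alpha\gamma$. Condition on all the noise except the component of the first perturbation along a top eigenvector. Suppose that two values of this component, at distance $d$, both give trajectories that stay in the ball. After the first step, the difference of the trajectories evolves by matrices $A+E_l$ with $\|E_l\|\le\alpha\rho\varrho=1/(3K)$. A product of $K-1$ such matrices differs from $A^{K-1}$ by at most $(e^{1/3}-1)\|A\|^{K-1}$. Hence
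\[
2\varrho\ge\tfrac12\|A\|^{K-1}\alpha d ,
\]
and $d=\cO(\sigma^2)$. A set of this diameter has probability $\cO(\sigma)$ under $\mathcal N(0,\sigma^2)$, which proves the claim.

Now consider $C_2K^3$ consecutive windows of length $K$, where $C_2$ is a large integer. With probability tending to one, the noise terms in \eqref{eq:descent} sum to at most $1$ over these windows. In that case the iterates stay in $\mathcal B$, and $c_1\sum_k\|D^k\|^2\le Q(X^0)-\min Q+1$. By the claim and a union bound, with probability tending to one, every window that starts in $\mathcal B\setminus\mathcal U$ contributes at least $\varrho^2/K=\Omega(K^{-3})$ to $\sum_k\|D^k\|^2$. So for large $C_2$ some window starts in $\mathcal U$. By contraction and \eqref{eq:tail}, the iterates remain in the same ball until time $e^{c/\sigma^2}$. This proves (i). \qed

\subsection{Three Building Blocks above the Threshold}

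From now on $0<\mu<L$. Fix $\kappa\in(\mu,L)$ and let $r$ be the rank of $P$. An \emph{instruction} is a smooth function $\phi$ with
\[
\phi(0)=0,\qquad\|\nabla\phi(0)\|\le1,\qquad\sup\|\nabla^2\phi\|\le\kappa .
\]
To \emph{execute} $\phi$ is to apply $\cT_\phi$ once. A \emph{register} is a block of coordinates, and its content is the corresponding block of columns of the state.

The first block joins two instructions with almost no increase in curvature. Fix a smooth function $S$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $S'<0$ in between. Put $\omega_M(z)=S(M^{-1}\log\|z\|)$, with $\omega_M(0)=1$.

\begin{lemma}\label{lem:glue}
The function $\omega_M$ is smooth, has compact support, and equals $1$ for $\|z\|\le e^M$. For any two instructions $\phi,\psi$,
\[
\sup\big\|\nabla^2\big(\psi+\omega_M(\phi-\psi)\big)\big\|\le\kappa+\cO(1/M)\qquad(M\to\infty),
\]
uniformly in $\phi$ and $\psi$.
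\end{lemma}

\begin{proof}
The derivatives of $\omega_M$ vanish for $\|z\|\le1$, and $\|z\|\|\nabla\omega_M\|+\|z\|^2\|\nabla^2\omega_M\|=\cO(1/M)$. For $\|z\|\ge1$ we have $|\phi-\psi|=\cO(\|z\|^2)$ and $\|\nabla(\phi-\psi)\|=\cO(\|z\|)$. So the Hessian is within $\cO(1/M)$ of a convex combination of $\nabla^2\phi$ and $\nabla^2\psi$.
\end{proof}

The second block shows that instructions can compute. A \emph{layer} maps a matrix $Z$ to the matrix with rows $\psi(z_i,(WZ)_i)$, where the vector-valued map $\psi$ is either linear, or smooth with compact support. By Horner's rule, multiplication by a polynomial in $W$ is a composition of linear layers, and other data can be carried along unchanged. Since $W$ is symmetric, this covers multiplication by $P$ and by $\one\one^T$.

\begin{lemma}\label{lem:program}
Let $\Phi$ be a finite composition of layers. There are an integer $\ell$ and finitely many scratch registers such that, for every sufficiently small gain $\theta>0$, there are instructions $\phi_1,\dots,\phi_\ell$ with the following property. If the input register holds $Z$ and the scratch and output registers hold $0$, then after their execution the output register holds $\theta\Phi(Z)$. The instructions involve only these registers, and they are quadratic forms if all layers are linear.
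\end{lemma}

\begin{proof}
It suffices to implement one layer $\psi$ when a register $u$ holds $\theta_0Z$ for a known $\theta_0>0$. Let $u'$ and $u''$ be unused registers. They hold $0$, since a register that is absent from an instruction is simply multiplied by $W$.

First execute $-\epsilon_1\langle u',u\rangle$ with $0<\epsilon_1\le\kappa$. Its gradient in $u$ vanishes because $u'=0$. Afterwards $u$ holds $\theta_0WZ$ and $u'$ holds $\alpha\epsilon_1\theta_0Z$. Next execute
\[
-\epsilon_2\Big\langle\iota(u''),\ \psi\Big(\frac{u'}{\alpha\epsilon_1\theta_0},\frac u{\theta_0}\Big)\Big\rangle .
\]
Here $\iota$ is the identity if $\psi$ is linear. Otherwise it is a smooth, compactly supported map that equals the identity near $0$. The displayed function is an instruction for all small $\epsilon_2>0$, and it writes $\alpha\epsilon_2\psi(z_i,(WZ)_i)$ into $u''$.
\end{proof}

We call such a list of instructions a \emph{program}. A program shrinks its signal, so the signal must also be amplified. This is where the hypothesis $\mu<L$ enters: under a curvature below $-\mu$, any $V$ with $WV=\lambda V$ grows.

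The third block amplifies such matrices and then holds them in place. It is built from a double well. For small $\epsilon_0>0$, let $\Psi$ be smooth and zero on $[0,1]$, with $\Psi''$ nondecreasing and equal to $1$ beyond $1+\epsilon_0$. Let $D$ be an $r\times r$ diagonal matrix with distinct entries $d_j\in[1-\epsilon_0,1]$, and put
\[
G_r(y)=-\tfrac12\|y\|^2+2\Psi(\|Dy\|).
\]
This function is smooth and coercive, has bounded third derivatives, and equals $-\frac12\|y\|^2$ on the unit ball. Since $\Psi''(\varrho)$ and $\Psi'(\varrho)/\varrho$ lie in $[0,1]$, we have $\|\nabla^2G_r\|\le1$. Also $\min G_r\to-1$ as $\epsilon_0\downarrow0$.

A nonzero stationary point of $G_r$ lies on a coordinate axis $j$, where $\varrho=\|Dy\|$ solves $2d_j^2\Psi'(\varrho)/\varrho=1$. Since $\Psi''(\varrho)>\Psi'(\varrho)/\varrho$ wherever $\Psi'>0$, the solution is unique and the $j$-th Hessian eigenvalue is positive. The other eigenvalues are $d_l^2/d_j^2-1$. So $G_r$ has two local minimizers, both global and nondegenerate, and its other stationary points are strict saddle points. We write $G_1$ for the scalar case with $D=1$. Gradient descent on $G_1$ with a step-size below $1$ is an increasing map, so from any point of $(0,1]$ it increases to the positive minimizer, which exceeds $1$.

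\begin{lemma}\label{lem:trap}
Let $\epsilon>0$. Let $\cS$ be a finite set of $m\times r$ matrices $V$ with $WV=\lambda V$ whose rows $v_i$ have norm less than $1$. There are a smooth $h\in\cF_L$, in variables $(\tau,y)\in\R\times\R^r$, and numbers $\tau^*>b>0$ and $q_0>1$ such that:
\begin{enumerate}
\item[(a)] $\sup\|\nabla^2h\|<L$ and $\min h\ge-(1+\epsilon)\mu$. Near $0$, $h$ is a quadratic form with Hessian norm at most $\kappa$.
\item[(b)] Every local minimizer has $|\tau|=\tau^*$. All of them are global if no $V\in\cS$ has a zero row.
\item[(c)] For every $V\in\cS$ and integer $K\ge0$, the orbit of $\cT_h$ from $q_0^{-K}(b\one,V)$ equals $q_0^{k-K}(b\one,V)$ at times $k\le K$. From then on its $y$-register holds $V$, and it converges to the attracting fixed point $(\tau^*\one,V)$. Moreover, $\nabla h(\tau^*,v_i)=(0,-\mu v_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\epsilon_0$ so that $\min G_r>-(1+\epsilon)$, and fix a large $M$. For a small $\eta>0$, put
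\[
w=\eta^4,\qquad\kappa_0=\eta^5,\qquad b=\eta^{-2},\qquad q_0=1+\alpha\kappa_0 .
\]
Let $\chi:\R\to[0,1]$ be smooth and even, equal to $0$ for $|\tau|\le b/q_0$ and to $1$ for $|\tau|\ge b$. The transition interval has length of order $\eta^3$, so we may take $\chi'=\cO(\eta^{-3})$ and $\chi''=\cO(\eta^{-6})$. Define
\begin{align*}
B(y)&=\sum_v\omega_M\Big(\frac{y-v}{w}\Big)\big(\mu\|y-v\|^2+\kappa_0\langle v,y-v\rangle\big),\\
h(\tau,y)&=\kappa_0b^2G_1(\tau/b)+(\mu+\kappa_0)G_r(y)+\chi(\tau)B(y),
\end{align*}
where $v$ runs over the distinct rows of members of $\cS$. For small $\eta$, the summands of $B$ have disjoint supports inside the unit ball, and $B=\cO(\eta^8)$, $\nabla B=\cO(\eta^4)$. The function $h$ is coercive and has bounded third derivatives. Let $\tau^*$ be the positive minimizer of $G_1(\tau/b)$.

(a) Apply Lemma \ref{lem:glue} to $\phi=\frac\mu2\|\cdot\|^2$ and $\psi=-\phi$. It gives $\|-\mu I+\nabla^2B\|\le\kappa+\cO(1/M)+\cO(\kappa_0/w)$, and by convexity the same bound holds with $\chi B$ in place of $B$. The remaining contributions to $\nabla^2h$ are $\cO(\eta)$. Hence $\sup\|\nabla^2h\|<L$ for large $M$ and small $\eta$. The bound on $\min h$ follows from $\kappa_0b^2=\eta$. Near $0$ we have $h=-\frac{\kappa_0}2\tau^2-\frac{\mu+\kappa_0}2\|y\|^2$.

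(b) In the transition intervals, $\partial_\tau h=-\kappa_0\tau+\cO(\eta^5)\ne0$, because $\kappa_0|\tau|$ has order $\eta^3$. So a stationary point either has $\tau=0$ and is a strict saddle point, or has $|\tau|=\tau^*$ with $y$ stationary for $(\mu+\kappa_0)G_r+B$. Outside the support of $B$, these values of $y$ are the stationary points of $G_r$. On the support of a summand with $v\ne0$, the gradient is $-\mu v+o(1)\ne0$.

If $v=0$ occurs, then $y=0$ is a nondegenerate local minimizer. On the rest of that support the function is radial, with radial derivative
\[
\|y\|\big(\mu(2S+S'/M)-\mu-\kappa_0\big),
\]
where $S$ and $S'$ are evaluated at $M^{-1}\log(\|y\|/w)$. For large $M$ and small $\eta$, the bracket vanishes only where $S\in[\frac14,\frac34]$, and there $2S'+S''/M<0$. These stationary points are strict saddle points. Thus $h\in\cF_L$ and (b) holds.

(c) Before time $K$ we have $\chi=\chi'=0$, and both wells are in their quadratic regions. So $\tau$ is multiplied by $1+\alpha\kappa_0=q_0$, and the $y$-register by $\lambda+\alpha(\mu+\kappa_0)=q_0$. From time $K$ on, $\chi=1$ and $\chi'=0$, and $\tau$ increases to $\tau^*$. The $y$-gradient at $v_i$ is $-\mu v_i$, so the $y$-register stays at $(\lambda+\alpha\mu)V=V$. The $y$-Hessian at $v_i$ is $(\mu-\kappa_0)I\succ0$, so the limit is attracting.
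\end{proof}

\subsection{Main Proof}

We now prove (ii). It remains to turn noise of arbitrarily small size into one of the initial states in Lemma \ref{lem:trap}(c). We amplify the noise in $J$ stages and apply $P$ between stages, before the faster modes become large. A final program rounds the result into a finite set. The programs are triggered by $J$ further coordinates, the \emph{timers}. These leave the saddle point at prescribed fractions of the total time, whatever the value of $\sigma$.

\medskip\noindent\textbf{Step 1. Growth rates.}
For an integer $J\ge2$, put
\[
\beta=(1+\alpha\kappa)^{1/J},\qquad\nu=\frac{\beta-\lambda}\alpha,\qquad q_j=\beta^{J/j},\qquad\kappa_j=\frac{q_j-1}\alpha\quad(1\le j\le J).
\]
Then $0<\kappa_j\le\kappa$. Since $\nu\downarrow\mu$ as $J\to\infty$, we can fix $J$ so that $\nu<\kappa$.

The objective will have scalar coordinates $t_1,\dots,t_J$ and registers $u_1,\dots,u_J\in\R^r$. Write $N^k[\cdot]$ for the corresponding columns of $N^k$, and define
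\[
Z_j=-\frac\alpha m\sum_{k\ge0}q_j^{-k-1}\one^TN^k[t_j],\qquad
\Gamma=-\alpha\sum_{k\ge0}\beta^{-k-1}PN^k[u_1].
\]
The laws of these variables depend on no later choice. Each $Z_j$ is a nondegenerate Gaussian, and the columns of $\Gamma$ almost surely form a basis of the range of $P$.

The reduction of $\log_{q_j}|Z_j|$ modulo $1$ has a density. So we can fix $\vartheta\in(0,\frac14)$ such that, for all $a,\sigma>0$, the event
\begin{equation}\label{eq:phase}
\text{the fractional part of }\log_{q_j}(\sigma|Z_j|/a)\text{ lies in }[2\vartheta,1-\vartheta]\text{ for every }j
\end{equation}
has probability at least $1-\zeta/4$.

\medskip\noindent\textbf{Step 2. Rounding.}
Fix $\epsilon\in(0,\frac14)$ with $(1-3\epsilon)^2>(1-\zeta)(1+2\epsilon)$. If the columns of $U$ form a basis of the range of $P$, put
\[
\hat U=\frac{1-2\epsilon}{\sqrt{\max_jP_{jj}}}\;U(U^TU)^{-1/2}.
\]
Since $U(U^TU)^{-1}U^T=P$, row $i$ of $\hat U$ has norm $(1-2\epsilon)\sqrt{\pi_i}$. Round each entry of $\hat U$ to the nearest point of a grid, multiply by $P$, and call the result $V(U)$. We have $P\hat U=\hat U$, so for a fine enough grid the rows of $V(U)$ satisfy
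\begin{equation}\label{eq:rows}
(1-3\epsilon)\sqrt{\pi_i}\le\|v_i\|<1 .
\end{equation}

A random variable has at most countably many atoms. We may therefore shift the grid so that almost surely no entry of $\hat\Gamma$ is a tie in the rounding. Choose a compact set $\cK_0$ of bases without ties such that
\begin{equation}\label{eq:compact}
\Gamma/|Z_J|\in\cK_0
\end{equation}
has probability at least $1-\zeta/4$. Put $\cK=[1,\beta]\cdot\cK_0$. Since $\hat U$ is unchanged by positive scaling of $U$, the map $V$ is locally constant on $\cK$. Hence $\cS=V(\cK)$ is finite. Let $h,b,q_0,\tau^*$ be given by Lemma \ref{lem:trap} for this $\cS$ and $\epsilon$.

On $\cK$, the map $U\mapsto(b\one,V(U))$ is a composition of layers. Each agent forms the outer product of its row with itself, and multiplication by $\one\one^T$ gives every agent $U^TU$. Each agent then normalizes and rounds its row. Finally the network applies $P$, and each agent appends $b$. Each local map is smooth near the compact set of its arguments, so it can be replaced by a smooth map with compact support.

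\medskip\noindent\textbf{Step 3. The objective.}
Using Lemma \ref{lem:program} with disjoint scratch registers, take the following programs.
\begin{itemize}
\item For $j<J$, program $j$ writes $\theta Pu_j$ into $u_{j+1}$. It consists of $\ell_j=\ell$ quadratic instructions. The gain $\theta$ will be chosen in Step 4.
\item Program $J$, of length $\ell_J$, reads $U\in\cK$ from $u_J$ and writes $\theta_*(b\one,V(U))$ into $(\tau,y)$. Its gain $\theta_*>0$ is fixed now.
\end{itemize}
Let $z=(\tau,y,z')$, where $z'$ collects the $u_j$ and the scratch registers. Precede program $j$ by the \emph{waiting instruction}
\[
-\frac\nu2\|u_j\|^2+\frac\mu2\big(\|z\|^2-\|u_j\|^2\big).
\]
It multiplies $u_j$ by $W+\alpha\nu I$, and every other register by the contraction $W-\alpha\mu I$. List all these instructions in order as $\phi_0,\dots,\phi_{R-1}$, where $R=\sum_j(\ell_j+1)$.

Put $g_R(z)=h(\tau,y)+\frac\mu2\|z'\|^2$. Near $0$ this equals a quadratic instruction $\phi_R$. Choose $M$ so that the bound in Lemma \ref{lem:glue} is below $L$. Increase $M$ so that all rows stay in the ball of radius $e^M/2$ throughout program $J$, whenever its input is in $\cK$ and the other registers start at $0$. For a small scale $s>0$, put
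\[
g_l(z)=g_R(z)+s^2\big[\omega_M\cdot(\phi_l-\phi_R)\big](z/s)\qquad(0\le l<R).
\]
For small $s$, the added term is supported where $g_R=\phi_R$. Consequently $g_l(z)=s^2\phi_l(z/s)$ for $\|z\|\le se^M$. In this ball, $\cT_{g_l}$ executes $\phi_l$ on the state divided by $s$. Furthermore,
\begin{equation}\label{eq:gbounds}
\|\nabla^2g_l\|\le L'<L,\qquad|g_l-g_R|\le C_3s^2,\qquad\|\nabla(g_l-g_R)\|\le C_3s ,
\end{equation}
where $L'$ and $C_3$ are independent of $s$ and $\theta$.

For a second scale $a>0$, give timer $j$ the potential
\[
p_j(t_j)=\kappa_jA_j^2\,G_1(t_j/A_j),\qquad A_j=aq_j^{\ell_j+1}.
\]
This equals $-\kappa_jt_j^2/2$ for $|t_j|\le A_j$. Also give timer $j$ switches numbered $e=0,\dots,\ell_j$. Switch $e$ is a fixed smooth function of $t_j/a$ with values in $[0,1]$. It equals $0$ for $|t_j|\le aq_j^e$ and $1$ for $|t_j|\ge aq_j^{e+\vartheta}$. The values of $t_j$ in between form its \emph{transition zone}. List the switches as $\chi_1,\dots,\chi_R$, ordered first by $j$ and then by $e$. The objective is
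\begin{equation}\label{eq:f}
f(t,z)=\sum_{j=1}^Jp_j(t_j)+H(t,z),\qquad
H=g_0+\sum_{l=1}^R\chi_1\cdots\chi_l\,(g_l-g_{l-1}).
\end{equation}
The two scales are tied by
\begin{equation}\label{eq:scales}
s=a\,(\theta\beta^{-\ell})^{J-1}.
\end{equation}

\medskip\noindent\textbf{Step 4. Choice of $\theta$ and $a$.}
For each $t$, the function $H(t,\cdot)$ is a convex combination of the $g_l$. By \eqref{eq:gbounds},
\[
\|\nabla_z^2H\|\le L',\qquad\nabla_tH=\cO(s^2/a),\qquad\nabla_t\nabla_zH=\cO(s/a),\qquad\nabla_t^2H=\cO(s^2/a^2),
\]
with constants independent of $a$ and $\theta$. By \eqref{eq:scales}, the ratio $s/a$ is independent of $a$ and tends to $0$ with $\theta$. Fix $\theta$ so small that $\sup\|\nabla^2f\|<L$ and $|\partial_{t_j}H|<\kappa_ja$ for all $j$. The second condition excludes stationary points in the transition zones, since $|p_j'|\ge\kappa_ja$ there.

At a stationary point, each $t_j$ is therefore stationary for $p_j$. If some $t_j=0$, then $\partial_{t_j}^2f=-\kappa_j<0$. Otherwise all switches equal $1$ nearby, and locally $f=\sum_jp_j+g_R$. The function $f$ is also coercive, with bounded third derivatives. Hence $f\in\cF_L$. Its local minimizers are exactly the points at which each $t_j$ minimizes $p_j$, $z'=0$, and $(\tau,y)\in\cX_h^*$. If all $\pi_i>0$, these points have the same value by \eqref{eq:rows} and Lemma \ref{lem:trap}(b), so they are all global.

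We have $f(0)=0$ and $\min f\ge\min h-\cO(a^2)$. Fix $a$ small enough that the preceding construction is valid, $se^M<b$, and
\begin{equation}\label{eq:depth}
0<f(0)-\min f\le(1+2\epsilon)\mu .
\end{equation}
We may also require that $s\theta_*=q_0^{-K}$ for some integer $K\ge0$. The function $f$ is now fixed, and it does not depend on $\sigma$.

\medskip\noindent\textbf{Step 5. The timers.}
Use the same matrices $N^k$ for all $\sigma$. Fix an outcome for which all $Z_j\ne0$ and $\sup_k\|N^k\|/(1+k)<\infty$; this holds almost surely. Assume \eqref{eq:compact}. Let $\sigma\downarrow0$ through values for which \eqref{eq:phase} and the event in \eqref{eq:tail} hold, with $\delta$ small enough for the two uses of Lemma \ref{lem:capture} below. Implied constants may depend on the outcome, and $\tO$ hides powers of $\log(1/\sigma)$.

Consider \textbf{NDGD} on $p_j$ alone. While its state $t_j^k\in\R^m$ remains in the quadratic region,
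\[
t_j^k=-\alpha\sigma\sum_{l<k}(W+\alpha\kappa_jI)^{k-1-l}N^l[t_j].
\]
The powers of $(W+\alpha\kappa_jI)/q_j$ have norm $1$ and converge to $\one\one^T/m$. By dominated convergence, $t_j^k=\sigma q_j^k(Z_j\one+e_j^k)$, where $e_j^k$ does not depend on $\sigma$ and tends to $0$ as $k\to\infty$. By \eqref{eq:phase}, there is an integer $T_j$ with
\begin{equation}\label{eq:times}
\sigma|Z_j|q_j^{T_j}\in a\,[q_j^{2\vartheta},q_j^{1-\vartheta}],\qquad
T_j=\frac jJ\cdot\frac{\log(1/\sigma)}{\log\beta}+\cO(1).
\end{equation}
Thus $t_j^k=\sigma q_j^kZ_j\one+o(1)$ uniformly for $k\le T_j+\ell_j$, and these states lie in the quadratic region.

For small $\sigma$, it follows that every agent has all switches of timer $j$ off before time $T_j$. At time $T_j+e$, for $0\le e\le\ell_j$, exactly the switches $0,\dots,e$ are on. No agent is in a transition zone at any of these times.

At time $T_j+\ell_j$, the timer is within $o(1)$ of a consensus value of modulus in $[aq_j^{\ell_j+2\vartheta},A_j]$. From such a value, the noiseless orbit moves monotonically outwards to an attracting minimizer of $p_j$. By Lemma \ref{lem:capture}, the timer stays beyond its last transition zone until time $e^{c/\sigma^2}$.

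Outside the transition zones, $\nabla_tH=0$. By induction on $k$, the processes just described are therefore the $t$-coordinates of \textbf{NDGD} on $f$. Since $T_{j+1}-T_j\to\infty$, the switches turn on in their listed order. So, with noise added at each step, the $z$-coordinates follow this schedule at scale $s$: for $j=1,\dots,J$, waiting instruction $j$ runs until time $T_j$ and program $j$ is then executed once; afterwards the objective is $g_R$.

\medskip\noindent\textbf{Step 6. The signal.}
Up to time $T_J$, all instructions are quadratic. We compute with the resulting linear dynamics. The estimates will show that all rows stay in the ball of radius $se^M$, which justifies the computation.

By \eqref{eq:times}, each waiting period lasts $\log(1/\sigma)/(J\log\beta)+\cO(1)$ steps. Over waiting period $j$, the component $Pu_j$ is multiplied by $\lambda+\alpha\nu=\beta$ per step, for a total factor $\Theta(\sigma^{-1/J})$. No component of $u_j$ is multiplied by more than $1+\alpha\nu$ per step, for a total factor $\cO(\sigma^{-p})$, where
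\[
p=\frac{\log(1+\alpha\nu)}{\log(1+\alpha\kappa)}<1 .
\]
The definition of $\Gamma$ gives
\[
Pu_1^{T_1}=\sigma\beta^{T_1}(\Gamma+o(1)),\qquad(I-P)u_1^{T_1}=\tO(\sigma^{1-p}).
\]

A register that has not yet been used contains only accumulated noise, of size $\tO(\sigma)$. For $j<J$, program $j$ is linear and has fixed length, so
\begin{equation}\label{eq:filter}
u_{j+1}^{T_j+\ell}=\theta Pu_j^{T_j}+\tO(\sigma).
\end{equation}
In particular, the component $(I-P)u_j^{T_j}$ is removed exactly. At the end of the next waiting period, the error in \eqref{eq:filter} and the new noise contribute $\tO(\sigma^{1-1/J})$ to $Pu_{j+1}$ and $\tO(\sigma^{1-p})$ to $(I-P)u_{j+1}$. The first contribution is negligible against the propagated signal, which has order $\sigma^{1-(j+1)/J}$. By induction, for all $j\le J$,
\begin{equation}\label{eq:signal}
Pu_j^{T_j}=\sigma\beta^{T_j}(\theta\beta^{-\ell})^{j-1}(\Gamma+o(1)),\qquad
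(I-P)u_j^{T_j}=\tO(\sigma^{1-p}).
\end{equation}

For $j<J$, both quantities are $o(1)$. A register is never amplified again once the program that reads it has finished. Hence all registers other than $u_J$ are $o(1)$ up to time $T_J$. Since $q_J=\beta$, equations \eqref{eq:compact}, \eqref{eq:scales}, \eqref{eq:times} and \eqref{eq:signal} give
\[
u_J^{T_J}=sU+o(1),\qquad U=\frac{\sigma\beta^{T_J}}a\,\Gamma\in\cK .
\]
At earlier times, $u_J$ is within $o(1)$ of $sU$ multiplied by a number in $[0,1]$. All rows therefore stay in the required ball.

\medskip\noindent\textbf{Step 7. Capture.}
Program $J$ consists of a fixed number of Lipschitz maps, so at time $T_J+\ell_J$ the register $(\tau,y)$ holds
\[
s\theta_*(b\one,V(U))+o(1)=q_0^{-K}(b\one,V)+o(1),\qquad V=V(U)\in\cS .
\]
From then on, this register follows \textbf{NDGD} on $h$. By Lemmas \ref{lem:capture} and \ref{lem:trap}(c), it stays within any prescribed tolerance of the noiseless orbit until time $e^{c/\sigma^2}$. There are only finitely many such orbits, so the required $\delta$ and $c$ do not depend on the outcome.

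Let $\pi_i>0$. Up to the end of program $J$, agent $i$ has $|\tau|\le se^M<b$. Along the subsequent noiseless orbit, it has $|\tau|\le b$, or it has $\tau>0$ and $y=v_i$. Every local minimizer of $h$ has $|\tau|=\tau^*>b$, and $\nabla h(\tau^*,v_i)\ne0$. So this orbit stays a positive distance from $\cX_h^*$. For a small tolerance, Step 4 now gives \eqref{eq:far}.

After a bounded number of further steps, $\nabla_yf(x_i^k)$ is as close to $-\mu v_i$ as we wish. By \eqref{eq:rows}, \eqref{eq:depth} and the choice of $\epsilon$,
\[
\mu^2\|v_i\|^2\ge(1-3\epsilon)^2\pi_i\mu^2>(1-\zeta)\,\pi_i\,\mu\,\big(f(0)-\min f\big).
\]
This gives \eqref{eq:grad} with $C=2/\log\beta$ for small $\sigma$.

For almost every outcome, the argument applies to all $\sigma$ below a positive threshold that depends on the outcome, provided that \eqref{eq:phase}, \eqref{eq:compact} and the event in \eqref{eq:tail} hold. The success probability is therefore at least $1-\zeta/2-o(1)$, which exceeds $1-\zeta$ for all small $\sigma$. Finally, replacing $f(x)$ by $d^2f(x/d)$ preserves $L$ and multiplies the states and the noise level by $d$. A suitable $d$ gives the prescribed $\Delta$, after adjusting $\sigma_0,\delta_0,C$ and $c$. This proves (ii). \qed

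\section{Example}

Consider a ring of $m\ge3$ agents with self-weight $0.6$ and weight $0.2$ for each neighbor. For $m=5$ this is, after relabeling, the network simulated in \cite{qin}. The eigenvalues of $W$ are $1-0.8\sin^2(\pi j/m)$ for $0\le j\le m/2$. By Theorem \ref{thm:main}, a step-size $\alpha<1/L$ is reliable exactly when
\[
\alpha L\le0.8\sin^2(\pi/m).
\]
The right side is about $0.276$ for $m=5$ and $7.9\times10^{-4}$ for $m=100$.

Consecutive distinct nonzero eigenvalues of $I-W$ have ratio at most $4$, and the largest is at least $0.6$. Hence, for every larger step-size below $1/L$, we can choose $\lambda$ with $\mu\ge L/4$. All $\pi_i$ equal $1$. Taking $\zeta=0.01$, we obtain an objective whose local minimizers are all global and on which, for every small $\sigma$, with probability at least $0.99$, every agent has
\[
\|\nabla f(x_i^k)\|^2\ge L\Delta/5
\]
for exponentially many iterations. The constant $1/5$ does not depend on the size of the ring or on the step-size.

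\section{Conclusion}

For a shared strict saddle objective, fixed step-size \textbf{NDGD} is reliable on a given network exactly when $\alpha L\le1-\lambda_2$. Above this threshold, the independent perturbations that move the agents off a saddle point can also separate them for an exponentially long time, and reducing the noise does not help. The gap-free step-sizes available for convex problems therefore have no counterpart for the full strict saddle class.

The negative result is a worst-case statement. The objective is tuned to $W$ and $\alpha$, its dimension and Hessian Lipschitz constant may be large, and we have not estimated $\sigma_0$. Lemma \ref{lem:program} also uses the order of operations in \eqref{eq:ndgd}, where the gradient is not averaged in the step in which it is computed. The corresponding thresholds for methods that average after the gradient step, and for gradient tracking, are not determined here.

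\end{document}
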